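# ON BORGEN PLOTS FOR GENERIC FOUR-COMPONENT SYSTEMS AND THE UNSOLVABILITY OF THE TANGENT CONSTRUCTION FOR FIVE OR MORE COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set of feasible solutions (SFS) of a rank-$s$ matrix $D$ represents the columns of $Y$ in all nonnegative factorizations $D=XY^T$ of inner dimension $s$. In 1985 Borgen and Kowalski constructed its inner boundary in closed form for $s=3$. This paper gives a construction for $s=4$. For generic positive $D$, the inner boundary is covered, apart from finitely many curves, by finitely many surfaces which are parametrized by radicals. The proof classifies the tetrahedra which generate the boundary. The original form of the construction, which computes a boundary point from a supporting hyperplane of the data, cannot be continued further. For every $s\ge5$ there is an open set of positive matrices for which this function is not expressible by radicals.

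**Key words.** Nonnegative matrix factorization, set of feasible solutions, Borgen plot, nested simplices, solvability by radicals.

## 1. Introduction

Let $D\in\mathbb R^{k\times n}$ be nonnegative and of rank $s$. A factorization $D=XY^T$ with nonnegative $X\in\mathbb R^{k\times s}$ and $Y\in\mathbb R^{n\times s}$ is usually not unique. In spectroscopy the columns of $Y$ are the spectra of $s$ chemical components, and one wants to know all spectra which are compatible with the measurement. These form the *set of feasible solutions* (SFS) $\mathcal M\subset\mathbb R^{s-1}$, whose basic theory is given by Neymeyr and Sawall [14]. The SFS consists of the vertices of all simplices between an inner polytope $\mathcal I$ and an outer polytope $\mathcal N$. Its unknown part is the *inner boundary*
$$\Gamma=\partial\mathcal M\cap\operatorname{int}\mathcal N .$$

Lawton and Sylvestre [10] solved the case $s=2$. For $s=3$, Borgen and Kowalski [4] intersect a tangent of $\mathcal I$ with $\partial\mathcal N$ and draw the other tangents from the two intersection points. The point where these meet traces $\Gamma$. The result is called a *Borgen plot*, see also [1, 15].

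For $s=4$ the available methods are numerical: slicing [6], polyhedron inflation [16] and ray casting [17]. See [5, Sec. 3.2] for a survey. To our knowledge no counterpart of the Borgen–Kowalski construction has been found. General algorithms of real algebra apply to the factorization problem for each fixed $s$ [2, 11], but they do not say which simplices generate the boundary or how to construct them.

Extremal nested triangles were classified by Mond, Smith and van Straten [12] and by Kubjas, Robeva and Sturmfels [8]. Krone and Kubjas [7] developed a rigidity theory for every rank and showed that first-order conditions no longer suffice in rank four. We use their linearization and their localization device. Contact classifications are also known for enclosing tetrahedra of minimal volume [18].

### 1.1. Aim and organization of this paper

The aim is to construct Borgen plots for $s=4$ and to determine where the tangent construction ends. There are three results.

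1. Let $D$ be any positive matrix of rank four. Each point of $\Gamma$ other than a data point is generated by a tetrahedron with at least ten contacts with $\mathcal I$ and $\mathcal N$, or by one of four types with nine contacts (Thm. 3.3). None of the four types can be omitted (Thm. 5.2).
2. For generic positive $D$ of rank four, $\Gamma$ is covered, up to finitely many curves, by $O(k^4n^3)$ surfaces. Each is parametrized by radicals in two free parameters, and together they determine $\mathcal M$ exactly (Thm. 4.4).
3. For generic positive $D$ of rank four, computing a boundary point from its supporting plane requires an equation of degree at most four (Cor. 4.6). For each $s\ge5$ this problem is not solvable by radicals on an open set of positive matrices (Thm. 6.3).

Sec. 2 fixes the notation. Sec. 3 classifies the contacts and Sec. 4 contains the construction. Sec. 5 gives model problems, and Sec. 6 treats $s\ge5$.

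## 2. An SVD based representation by simplices

Throughout, $D=U\Sigma V^T$ is the truncated SVD of an entrywise positive matrix of rank $s=m+1$. The rows $p$ of $U\Sigma$ are the *data points*. The rows $h$ of $V$ are read as linear functionals, so that the entries of $D$ are the numbers $h(p)>0$. Positive multiples of a vector represent the same point, which is drawn with first coordinate $1$. Then $\mathcal I$ is the convex hull of the data points, and $\mathcal N$ is defined by the inequalities $h\ge0$.

We use the following facts from [14]. The set $\mathcal N$ is bounded and $0\in\operatorname{int}\mathcal I$. The SFS is the set of vertices of the simplices between $\mathcal I$ and $\mathcal N$. It is compact, does not contain $0$, and has the *ray property*
$$\alpha\in\mathcal M,\quad \rho\ge1,\quad \rho\alpha\in\mathcal N\quad\Longrightarrow\quad\rho\alpha\in\mathcal M. \tag{2.1}$$

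Any other rank factorization of $D$ gives a projectively equivalent picture. We therefore regard the components of all $p$ and $h$ as independent *data*. *Generic* means outside a proper algebraic subset. The dimension theory and Sard's theorem for semialgebraic sets [3] are used freely.

A simplex $\Delta$ is given by a basis $v_0,\dots,v_m$ with dual basis $f_0,\dots,f_m$. We write $f_j$ also for the hyperplane $f_j=0$. The vertex $v_0$ is the *apex*, $f_0$ is the *base*, and $f_1,\dots,f_m$ are the *sides*. The entries of $X$ and $Y$ are $f_j(p)$ and $h(v_i)$, and $\Delta$ is *feasible* if they are nonnegative. The feasible simplices form a compact set.

**DEFINITION 2.1.** *A functional $h$ is a* contact *of $v_i$ if $h(v_i)=0$. A data point $p$ is a* contact *of $f_j$ if $f_j(p)=0$. The numbers $c(v_i)$ and $c(f_j)$ are the dimensions spanned by these contacts, and $c(\Delta)$ is their sum. An element is* single *if $c=1$ and* double *if $c=2$.*

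The simplices near $\Delta$ are parametrized by matrices $E=(E_{ij})_{i,j=0}^m$ with zero diagonal:
$$v_i'=v_i+\sum_jE_{ij}v_j,\qquad f_j'=\sum_i\big((I+E)^{-1}\big)_{ij}f_i .$$
Row $0$ of $E$ moves the apex. The linear parts of the contact values $h(v_i')$ and $f_j'(p)$ are
$$\sum_jh(v_j)E_{ij}\qquad\text{and}\qquad-\sum_if_i(p)E_{ij}. \tag{2.2}$$

**LEMMA 2.2.** *Let $\Delta$ be feasible with an apex $\alpha\in\Gamma$ which is not a data point. Then there are nonnegative combinations $\bar h_i$ of the contacts of $v_i$, $i\ge1$, and $\bar p_j$ of the contacts of $f_j$, $j\ge0$, such that $\bar p_0\ne0$ and*
$$\bar h_i(v_j)=f_i(\bar p_j)\qquad(i\ge1,\ j\ge0). \tag{2.3}$$

*Proof.* Suppose some $E$ with zero row $0$ makes all forms (2.2) positive. Then a nearby feasible simplex has apex $\alpha$ and no contacts, so $\alpha\in\operatorname{int}\mathcal M$. This is false. By Gordan's alternative, a nontrivial nonnegative combination of the forms vanishes for all such $E$, which is (2.3).

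If $\bar p_0=0$, then $\bar h_i(v_0)=0$ for all $i$. Since $\alpha\in\operatorname{int}\mathcal N$, all coefficients in the $\bar h_i$ vanish. By (2.3) every data point which occurs in some $\bar p_j$ is then a multiple of $v_0$. This was excluded. □

We call the nonnegative matrix $S_{ij}=f_i(\bar p_j)$, $0\le i,j\le m$, a *stress*. Its diagonal is zero. For $i\ge1$,
$$\bar h_i\neq0\iff S_{i0}>0,\qquad (S^2)_{ij}=\bar h_i(\bar p_j)>0\ \text{ if }\bar h_i\ne0,\ \bar p_j\neq0. \tag{2.4}$$
Expanding $(I+E)^{-1}$ gives
$$\sum_{i\ge1}\bar h_i(v_i')+\sum_jf_j'(\bar p_j)=-\sum_jS_{0j}E_{0j}+Q(E)+O(\|E\|^3),\qquad Q(E)=\sum_{i,j}S_{ij}(E^2)_{ij}. \tag{2.5}$$

## 3. Properties of boundary tetrahedra

In this section $s=4$, and $\alpha\in\Gamma$ is not a data point. No genericity is assumed.

A feasible tetrahedron with apex $\alpha$ is *touching* if each of $v_1,v_2,v_3,f_1,f_2,f_3$ has a contact. Such tetrahedra exist. First rotate each side inwards about an edge through $\alpha$ until it meets $\mathcal I$. Then prolong the three edges from $\alpha$ until they meet $\partial\mathcal N$. A touching tetrahedron is *maximal* if $c(\Delta)$ is as large as possible for this apex. Its base has a contact by Lemma 2.2.

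**LEMMA 3.1.** *A maximal tetrahedron has no* slide, *that is, no nonconstant motion $v_i+tu_i$, $i=1,2,3$, with fixed apex which preserves all contacts for small $t$.*

*Proof.* If $u_i$ is a multiple of $v_i$, replace it by $0$. The contact equations are polynomial in $t$, so they hold identically. A moving vertex eventually leaves $\mathcal N$ in one of the two directions. At the corresponding end of the interval of feasibility, an entry of $X$ or $Y$ vanishes which does not vanish identically. This new contact is independent of the old contacts of its element, so $c(\Delta)$ has increased. □

For $\{i,j,l\}=\{1,2,3\}$ let *block $j$* be the set of positions $\{i,l\}\times\{0,j\}$. If $E$ is supported on a block, then $E^2=0$, and all contact values are linear along $tE$. Such an $E\neq0$ gives a slide as soon as the forms (2.2) vanish on it.

**LEMMA 3.2.** *The following statements hold for every numbering of the indices $1,2,3$.*

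*(a) If $\bar h_3=0$, then $c(f_3)=3$.*

*(b) If all $\bar h_i$ are nonzero and $\bar p_3=0$, then $\bar h_1,\bar h_2$ are independent and vanish at $v_3$.*

*In both cases $S_{ij}>0$ for all $i\ne j$ in $\{0,1,2\}$, and $\bar p_0,\bar p_1,\bar p_2$ are independent.*

*Proof.* Row $3$ or column $3$ of $S$ vanishes, so the index $3$ contributes nothing to the sums $(S^2)_{ij}$. One of $S_{10},S_{20}$ is positive, say $S_{10}$. Then (2.4) gives in turn
$$S_{12}S_{20}>0,\qquad S_{21}S_{10}>0,\qquad S_{20}S_{01}>0,\qquad S_{10}S_{02}>0 .$$
A $3\times3$ matrix with zero diagonal and positive other entries is invertible. This proves the independence statements. In (a) the points $\bar p_0,\bar p_1,\bar p_2$ lie on $f_3$, and by nonnegativity so do the data points which occur in them. In (b) we have $\bar h_i(v_3)=S_{i3}=0$. □

**THEOREM 3.3.** *Let $D$ be positive of rank four, and let $\alpha\in\Gamma$ not be a data point. Every maximal tetrahedron with apex $\alpha$ has $c(\Delta)\ge9$. If $c(\Delta)=9$, then two elements are double. After renumbering, they are*
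$$\{v_2,v_3\},\qquad\{f_0,v_3\},\qquad\{f_0,f_3\}\qquad\text{or}\qquad\{v_3,f_3\}. \tag{3.1}$$

*Proof.* Only the contacts of $v_i,v_l,f_0,f_j$ act on block $j$. Since there is no slide, their forms have rank four on this block. The stress is a linear relation among them, and it is nontrivial because $\bar p_0\ne0$. Hence
$$c(v_i)+c(v_l)+c(f_0)+c(f_j)\ge5,\qquad j=1,2,3. \tag{3.2}$$

Next we show that $v_1,v_2,v_3,f_1,f_2,f_3$ are not all single. The argument is a second-order version of the convexity argument for triangles in [12]. Assume they are all single. By Lemma 3.2 all $\bar h_i$ and $\bar p_j$ are nonzero, so they span the contacts of these six elements. If $S_{ij}=0$ for some $i\neq j$ in $\{1,2,3\}$, the entry $E_{ij}$ alone gives a slide. Thus these six entries of $S$ are positive.

On the matrices supported on $\{1,2,3\}^2$, the forms (2.2) of the six vectors $\bar h_i,\bar p_j$ satisfy only one relation: their sum vanishes. Put $E_{ij}=1/S_{ij}$ for $(i,j)=(1,2),(2,3),(3,1)$, and $E_{ij}=-1/S_{ij}$ for the reversed pairs. All six forms vanish on $E$. Each term $S_{ij}E_{il}E_{lj}$ of $Q(E)$ is positive.

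We can therefore choose $E'$, supported on $\{1,2,3\}^2$, so that each of the six contact values equals $t^2Q(E)/6+O(t^3)$ along $tE+t^2E'$. The apex and the base plane do not move. For small $t\ne0$ we obtain a feasible tetrahedron with apex $\alpha$ whose vertices have no contacts. For it, (2.3) forces $\bar p_0=0$. This contradicts Lemma 2.2.

Each of the seven elements has at least one contact. If $c(f_0)\geq2$, then another element has a second contact, as just shown. So $c(\Delta)\ge9$, with equality only for the second and third types in (3.1).

If $c(f_0)=1$, then (3.2) requires an additional contact for each $j$. An additional contact of $f_j$ serves only the index $j$, and one of $v_j$ serves the other two. Two additional contacts are therefore needed, and two suffice only for the first and fourth types. □

A maximal tetrahedron with $c(\Delta)=9$ is called a *fold*.

**LEMMA 3.4.** *If $\alpha$ lies outside finitely many curves determined by $D$, then each stress of a fold satisfies $S_{ij}>0$ for all $i\ge1$ and $j\ne i$.*

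*Proof.* No element of a fold has three contacts. By Lemma 3.2(a), all $\bar h_i$ are nonzero and all $S_{i0}$ are positive.

First let all $\bar p_j$ be nonzero, and assume $S_{12}=0$. Replace $v_1$ by $v_1+\theta v_2$ and $f_2$ by $f_2-\theta f_1$, with the largest feasible $\theta\ge0$. The contacts in $\bar h_1$ and $\bar p_2$ persist. Moreover $f_2$ now has a contact outside $f_1$, so $c(f_2)\ge2$.

If $S_{21}>0$, then $\bar h_1,\bar h_2$ are independent and vanish at $v_2$, and $\bar p_1,\bar p_2$ are independent and lie on $f_1$. This makes ten contacts, contrary to maximality. If $S_{21}=0$, make the same replacement with $1$ and $2$ interchanged. The result is touching, and both $f_1$ and $f_2$ have at least two contacts. It is therefore maximal, contrary to (3.1).

Now let $\bar p_3=0$. By Lemma 3.2(b), $c(v_3)\ge2$. The forms of $\bar h_1$ and $\bar h_2$ vanish on the positions $(1,3)$ and $(2,3)$. Since these positions support no slide, $c(v_1)+c(v_2)+c(f_3)\ge4$. Hence $f_0,f_1,f_2$ are single and $v_3$ is double, so $\bar h_3=a\bar h_1+b\bar h_2$ for some $a,b$.

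By (2.3), the plane $f_3-af_1-bf_2$ contains the three independent data points $\bar p_0,\bar p_1,\bar p_2$. They lie on the three edge lines of the triangle
$$v_0,\qquad w_1=v_1+av_3,\qquad w_2=v_2+bv_3 .$$
Some $h$ in $\bar h_1$ vanishes at $w_1$ but not at $w_2$, and some $h'$ in $\bar h_2$ does the reverse. Thus $w_1$ lies on a line determined by the three data points and $h$. The point $w_1$ determines $w_2$, and then $\alpha$, by intersections of lines. This confines $\alpha$ to finitely many rational curves. □

## 4. Construction of the SFS for $s=4$

Now let the data be generic. For a fixed tetrahedron, any prescribed contacts are independent linear conditions on the data. By Sard's theorem, the forms (2.2) of all contacts are therefore independent at every tetrahedron. The tetrahedra with $c$ prescribed contacts form a manifold $\mathcal S$ of dimension $12-c$.

We also assume that no line through two data points meets a line $h=h'=0$. The symbol $\wedge$ denotes the cofactor formula for the plane through three points or the point on three planes.

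### 4.1. Tetrahedra with ten contacts

A *coordinate* is a ratio of two components of one of the seven elements $v_1,v_2,v_3,f_0,\dots,f_3$. These elements determine the tetrahedron. Hence near each point of $\mathcal S$, some $12-c$ coordinates form a chart.

**LEMMA 4.1.** *Let $v_0$ have no prescribed contact. The tetrahedron has degree at most four over the field generated by the data and the values of such a chart. The degree is at most two if the contacts and chart coordinates of $f_0$ determine $f_0$.*

*Proof.* The contacts and the chart values are twelve linear conditions. They confine the seven elements to projective spaces whose dimensions add up to nine. The tetrahedron is an isolated solution of the nine bilinear equations
$$f_j(v_i)=0,\qquad i=1,2,3,\quad j\ne i. \tag{4.1}$$
Regard these equations as the edges of a graph on the seven elements. By the multihomogeneous Bézout theorem [13], the number of isolated complex solutions is at most the number of orientations in which each element has its dimension as its indegree.

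The graph is a hexagon with three spokes to $f_0$. At most three orientations of the spokes give $f_0$ the right indegree, and only one does if this indegree is zero. They leave pairwise different indegree sequences for the hexagon. Such a sequence has at most one orientation, unless all indegrees equal one, in which case it has two. The bounds are thus $2+1+1$ and $2$. Algebraic conjugates of an isolated solution are isolated solutions, which proves the lemma. □

So each manifold with ten contacts is parametrized by radicals: prescribe two coordinates and solve (4.1).

### 4.2. The four folds

At a fold, let $A$ be the $9\times9$ matrix of the forms (2.2) on rows $1,2,3$ of $E$. The stress shows that $A$ is singular. Equivalently, the apex map on the three-dimensional manifold $\mathcal S$ is singular.

We discard a set of apexes of dimension at most one. It consists of the curves of Lemma 3.4, the lines through two data points, and the images of all points at which such an apex map has rank at most one. The remaining folds are *regular*. For them $\ker A$ is spanned by one matrix $E^*$, and $S_{ij}>0$ for $i\ge1$, $j\ne i$.

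Call a side *loose* if all its contacts lie in the base. Positivity of the stress has three consequences:

- No two sides share a contact, since one of the two is single.
- A loose side is single.
- If $f_0$ is single, it shares no contact with a side.

We now choose a chart $(x,y,t)$ of $\mathcal S$ in which $f_0$ does not depend on $t$.

First assume that no side is loose. Write $h_i$ for the contact of a single vertex $v_i$. A double vertex ranges over a line, and a double plane ranges over a pencil.

| Double elements | Choose by $x,y$ | Construct | Choose by $t$ |
|---|---|---|---|
| $v_2,v_3$ | $v_2$ and $v_3$ | $f_0$ through $v_2,v_3$ and its contact | $v_1\in f_0\cap h_1$ |
| $f_0,v_3$ | $v_3$, then $v_2\in f_0\cap h_2$ | $f_0$ through $v_3$ and its contacts | $v_1\in f_0\cap h_1$ |
| $f_0,f_3$ | $f_0$ and $f_3$ | $v_i=f_0\wedge f_3\wedge h_i$, $i=1,2$ | $v_3\in f_0\cap h_3$ |
| $v_3,f_3$ | $v_3$, then $f_0$ through $v_3$ and its contact | $v_i=f_0\wedge f_3\wedge h_i$, $i=1,2$ | $f_3=g+tg'$ |

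Each choice is affine in its parameter. All steps are nondegenerate at the fold, by positivity of the stress and genericity.

For each side choose a contact $p_j$ outside the base, scaled so that $f_0(p_j)=1$. With $|\cdots|$ denoting a determinant, the apex is
$$v_0=|p_1\,v_1\,v_2\,v_3|\,p_1+|p_1\,v_1\,p_2\,v_3|\,v_2+|p_1\,v_1\,v_2\,p_3|\,v_3. \tag{4.2}$$
Indeed, Cramer's rule shows that $v_0/|p_1\,v_1\,v_2\,v_3|-p_j$ lies in the span of the two base vertices other than $v_j$.

*The first three types.* By (4.2), $v_0=a(x,y)+t\,b(x,y)$. Subscripts $x,y$ denote partial derivatives. The apex map is singular exactly where
$$\Phi:=|\,a\quad b\quad a_x+tb_x\quad a_y+tb_y\,|=0. \tag{4.3}$$
This equation has degree at most two in $t$.

*The fourth type.* Here $v_0$ has degree at most two in $t$. Since $f_3(v_0)=0$, we have $g(v_0)=-t\lambda$ and $g'(v_0)=\lambda$, with $\lambda$ of degree at most one. Put $\kappa=|f_0\,f_3\,h_1\,h_2|$. Then $h_1(v_2)=\pm\kappa$, and the $2\times2$ minors of $(v_1,v_2)$ are $\pm\kappa$ times the complementary minors of $(f_0,f_3)$. Hence (4.2) gives $h_i(v_0)=\kappa\mu_i$, with $\mu_1,\mu_2$ of degree at most one.

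The functionals $g,g',h_1,h_2$ are independent, and $\kappa\lambda\ne0$ at a regular fold. So the apex has the local coordinates $t$ and $(\lambda/\kappa:\mu_1:\mu_2)$. The apex map is singular exactly where
$$\Phi:=\det\begin{pmatrix}\kappa\lambda&\mu_1&\mu_2\\ \kappa\lambda_x-\kappa_x\lambda&\mu_{1,x}&\mu_{2,x}\\ \kappa\lambda_y-\kappa_y\lambda&\mu_{1,y}&\mu_{2,y}\end{pmatrix}=0. \tag{4.4}$$
This equation has degree at most four in $t$.

*Loose sides.* Let $f_j$ be the first loose side. It can rotate about its base edge, while the apex moves along the line $v_0v_j$. This is the only tangent direction of $\mathcal S$ which fixes the other six elements. So two of their coordinates, $x$ and $y$, together with a coordinate of $f_j$, form a chart.

By Lemma 4.1 the six elements are radical functions of $x,y$. Put $b=v_j$, and let $a$ be the intersection of the other two sides with a coordinate plane not containing $v_j$. Then $v_0=a+tb$, and the fold equation is again (4.3). Differentiation introduces no new radicals.

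### 4.3. Completeness of the construction

It remains to show that $\Phi=0$ really determines $t$. Otherwise a piece of $\Gamma$ could lie over parameter values at which $\Phi$ vanishes identically.

**LEMMA 4.2.** *A regular fold has a single side $f_r$ which is not loose and for which $E^*_{ir}\ne0$ for both $i\in\{1,2,3\}\setminus\{r\}$.*

*Proof.* The column of a double side vanishes in $E^*$, because its two contacts are independent modulo $v_0$. The two entries in the column of a single side vanish together, by positivity of the stress. At least two side columns are nonzero, since otherwise $E^*$ is supported on a block and gives a slide. At most two sides are loose, since their contacts are distinct contacts of $f_0$.

So the claim can fail only if two sides $f_i,f_l$ are loose and the third side $f_j$ has a zero column. The two base contacts $q$ and $q'$ then lie inside the edges $v_jv_i$ and $v_jv_l$. Up to positive factors,
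$$v_i=\bar h_i(v_j)\,q-\bar h_i(q)\,v_j,\qquad v_l=\bar h_l(v_j)\,q'-\bar h_l(q')\,v_j .$$
Move $v_j$ linearly with its velocity in $E^*$, and define $v_i,v_l$ by these formulas. All three vertices move linearly, and $q,q'$ stay on their edges. The motion agrees with $E^*$ to first order, up to scaling of the vertices.

The conditions that the vertices keep their contacts, and that $v_i,v_l$ stay in the plane $f_j$, are linear in the motion parameter. They hold to first order, hence exactly. This is a slide, contrary to Lemma 3.1. □

**LEMMA 4.3.** *For generic data, the regular folds at which $\Phi(x,y,\cdot)$ is the zero polynomial form a set of dimension at most one.*

*Proof.* Fix the nine contacts. Let $N$ be the number of data. The pairs (data, tetrahedron) with these contacts form an irreducible variety $\mathcal X$ of dimension $N+3$.

Let $F$ be the velocity matrix of the $t$-motion at a regular fold. Its column $0$ vanishes. The matrix $A$ has corank one, with right kernel $E^*$ and left kernel given by the stress. By (2.5), the derivative of $\det A$ along $F$ is a nonzero multiple of
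$$H=\sum_{i,j}S_{ij}\,(FE^*+E^*F)_{ij}.$$
If $\Phi(x,y,\cdot)\equiv0$, then $H=0$.

Take $r$ from Lemma 4.2, so that $S_{0r}>0$. We claim that $F_{0j}\ne0$ for some $j\ne r$.

- In the loose case, take the index of the rotating side.
- In the first three types, the moving base vertex has nonzero velocity components towards both other base vertices. The two sides through it are single, and their forms (2.2) force two nonzero entries in row $0$.
- In the fourth type, row $0$ is nonzero because $t$ is a function of the apex. By (2.5) it satisfies $\sum_jS_{0j}F_{0j}=0$ with positive coefficients, so it has at least two nonzero entries.

For $\theta\in\mathbb R_{>0}^3$, change the data by multiplying the $v_0$-coordinate of every contact of $f_i$ by $\theta_i$, $i=1,2,3$. This defines an action on $\mathcal X$, since no two sides share a contact. It leaves $A$ and $E^*$ unchanged. In $S$ and $F$ it changes only row $0$, to $\theta_iS_{0i}$ and $F_{0i}/\theta_i$. Thus $H$ becomes a Laurent polynomial in $\theta$, in which the coefficient of $\theta_r/\theta_j$ is
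$$S_{0r}F_{0j}E^*_{jr}\ne0 .$$

In particular $\det A$ is not identically zero on $\mathcal X$, and its zero set has dimension at most $N+2$. Let $\mathcal B\subset\mathcal X$ be the set of regular folds with $H=0$. The action maps $\mathcal B\times\mathbb R^3_{>0}$ into this zero set. Its fibers have dimension at most two, because the Laurent polynomial is nonzero. Therefore $\dim\mathcal B\le N+1$, and the fiber of $\mathcal B$ over generic data has dimension at most one. □

The construction can now be stated. Choose a face of $\mathcal I$ for each $f_j$ and a face of $\mathcal N$ for each base vertex, with nine or ten contacts in total.

- For ten contacts, prescribe two coordinates $x,y$ and solve (4.1).
- For nine contacts of a type (3.1), prescribe $x,y$ as in Sec. 4.2 and solve (4.3) or (4.4) for $t$.

Keep the isolated real solutions which are feasible, and let $\mathcal C$ be the set of their apexes.

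**THEOREM 4.4 (Borgen plots for four components).** *Let $D\in\mathbb R^{k\times n}$ be a generic positive matrix of rank four. The construction consists of $O(k^4n^3)$ families with two free parameters. Each family is computed from the data and its parameters by rational operations and at most two equations of degree at most four. The set $\Gamma\setminus\mathcal C$ has dimension at most one, and*
$$\Gamma\subset\overline{\mathcal C}\subset\mathcal M,\qquad\mathcal M=\mathcal N\cap\{\rho\alpha:\ \alpha\in\overline{\mathcal C},\ \rho\ge1\}. \tag{4.5}$$

*Proof.* The three-dimensional polytopes $\mathcal I$ and $\mathcal N$ have $O(k)$ and $O(n)$ faces. Each choice of faces gives a bounded number of families. The degree bounds were proved above.

Tetrahedra with more than ten contacts form a set of dimension at most one. By Thm. 3.3 and Lemma 4.3, every $\alpha\in\Gamma$ outside a set of dimension at most one is the apex of a tetrahedron with ten contacts, or of a regular fold with $\Phi(x,y,\cdot)\not\equiv0$. Hence $\alpha\in\mathcal C$.

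The contact forms are independent, so each feasible tetrahedron is a limit of feasible tetrahedra without contacts. Thus $\mathcal M$ is the closure of its interior. Consequently $\Gamma$ separates every small ball about any of its points. A semialgebraic set of dimension at most one cannot separate a ball in $\mathbb R^3$. Hence $\Gamma\cap\mathcal C$ is dense in $\Gamma$.

By (2.1), the set on the right of (4.5) lies in $\mathcal M$. It is closed. For $\beta\in\operatorname{int}\mathcal M$, the segment from $0$ to $\beta$ meets $\Gamma$. So this set contains $\operatorname{int}\mathcal M$, and therefore $\mathcal M$. □

Borgen and Kowalski use the base itself as the parameter. This has a meaning in every dimension.

**DEFINITION 4.5.** *A* tangent patch *is a relatively open piece of $\Gamma$ with a regular analytic parametrization $f\mapsto\alpha(f)$ by an open set of supporting hyperplanes through a vertex of $\mathcal I$. It is required that $\alpha(f)$ is the apex of exactly one feasible simplex, and that this simplex has the base $f$.*

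**COROLLARY 4.6.** *For generic positive $D$ of rank four and almost all $f$ in a tangent patch, $\alpha(f)$ has degree at most four over the field generated by the data and $f$.*

*Proof.* For almost all $f$ the base is single, and $\alpha(f)$ avoids the exceptional set in the preceding proof. In the case of ten contacts, two coordinates of $f$ form a chart for almost all $f$ by Sard's theorem, and Lemma 4.1 applies. In the case of a fold, the type is $\{v_2,v_3\}$ or $\{v_3,f_3\}$. Then $x$ and $y$ are rational in $f$, and $t$ solves (4.3) or (4.4). □

**REMARK 4.7.** Nongeneric matrices, and matrices with zeros which satisfy the irreducibility assumptions of [14], are reached as limits. Shrink $\mathcal I$ slightly, enlarge $\mathcal N$ slightly, and apply a still smaller generic perturbation. The resulting sets (4.5) contain $\mathcal M$. By compactness they converge to $\mathcal M$ in the Hausdorff metric, provided that $\mathcal M\ne\emptyset$.

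## 5. Model problems for the four folds

The next lemma turns local examples into global ones. The device is that of [7, Cor. 4.7].

**LEMMA 5.1.** *Let $\Delta$ be feasible for some positive data, and let $\mathcal U$ be a neighborhood of $\Delta$. One can add data points and functionals, none of them a contact of $\Delta$, so that $D$ stays positive, $\Delta$ stays feasible, and all feasible simplices lie in $\mathcal U$ after renumbering.*

*Proof.* Add the points $v_j+\eta\sum_iv_i$ and the functionals $f_j+\eta\sum_if_i$. As $\eta\downarrow0$, both $\mathcal I$ and $\mathcal N$ converge to $\Delta$. The vertices of any simplices between them converge to the vertices of $\Delta$. □

All examples start from
$$\bar h_i=\sum_{j\ne i}f_j\quad(i\ge1),\qquad\bar p_j=\sum_{i\ne j}v_i\quad(j\ge0). \tag{5.1}$$
These satisfy (2.3) with $S_{ij}=1$ for $i\ne j$. Their forms (2.2) are, up to sign, the row and column sums of $E$.

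**THEOREM 5.2.** *For each type in (3.1) there is a nonempty open set of positive data of rank four for which all maximal tetrahedra over a nonempty relatively open piece of $\Gamma$ are folds of this type.*

*Proof.* Use the vectors (5.1) as contacts. The matrices with zero row $0$ on which their forms vanish are
$$E(\tau)=\begin{pmatrix}0&0&0&0\\ \tau_2-\tau_3&0&-\tau_2&\tau_3\\ \tau_3-\tau_1&\tau_1&0&-\tau_3\\ \tau_1-\tau_2&-\tau_1&\tau_2&0\end{pmatrix},\qquad Q(E(\tau))=2(\tau_1\tau_2+\tau_1\tau_3+\tau_2\tau_3).$$
Make the two required elements double by splitting their contacts, with a small $\varepsilon>0$.

| Element | Contacts | Additional condition |
|---|---|---|
| $v_3$ | $\bar h_3\pm\varepsilon(f_1-f_2)$ | $\tau_1+\tau_2=0$ |
| $v_2$ | $\bar h_2\pm\varepsilon f_3$ | $\tau_3=0$ |
| $f_3$ | $\bar p_3\pm\varepsilon v_2$ | $\tau_3=0$ |
| $f_0$ | $\bar p_0\pm\varepsilon(v_1-v_2)$ | $\tau_1+\tau_2=2\tau_3$ |

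For each of the four types, $\ker A$ is spanned by $E(1,-1,0)$, where $Q=-2$.

Let $E$ be small and feasible with row $0$ equal to $\theta(0,1,1,1)$, $\theta\ge0$. The left side of (2.5) is a positive combination of the nine nonnegative contact values. Hence $\theta$ and all these values are $O(\|E\|^2)$. So $E$ is within $O(\|E\|^2)$ of $\ker A$. The right side of (2.5) is then negative unless $E=0$.

After applying Lemma 5.1, the apex $v_0$ therefore lies in $\Gamma$ and has only one feasible tetrahedron. The nine forms are independent on the space of all $E$. So arbitrarily near $v_0$ there are both infeasible points and apexes of feasible tetrahedra without contacts. Both properties persist under small changes of the data, so the perturbed $\Gamma$ passes near $v_0$. By compactness, feasible tetrahedra with apex near $v_0$ are near $\Delta$ and can have only these nine contacts. Thm. 3.3 completes the proof. □

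## 6. The tangent construction for $s\ge5$

The obstruction comes from a closing problem for the base simplex.

**LEMMA 6.1.** *Consider bases $v_1,\dots,v_4$ of $\mathbb R^4$, up to scaling, with dual bases $f_1,\dots,f_4$ and the following twelve incidences.*

| $i$ | $v_i$ satisfies | $f_i$ contains |
|---|---|---|
| 1 | $x_3=x_4=0$ | $(1,0,0,-1),\ (0,1,0,1)$ |
| 2 | $x_2-x_4=0$ | $(0,1,-1,0)$ |
| 3 | $x_1+x_3=0$ | $(1,0,0,1),\ (0,1,1,0)$ |
| 4 | $-x_1+x_2+x_3-x_4/2=0$ | $(0,0,1,0),\ (0,0,0,1)$ |

*This system has a real solution with nonsingular Jacobian which is not expressible by radicals over $\mathbb Q$.*

*Proof.* Start with $f_4=x_2-tx_1$ and put $u=t^3-t^2-1$. The incidences give successively
$$\begin{aligned}
v_1&=(1,t,0,0),& f_3&=tx_1-x_2+x_3-tx_4,\\
v_2&=(1,t,t^2,t),& f_1&=x_3-t^2(x_1-x_2+x_4),\\
v_3&=(t^2,t^3,-t^2,u),& f_2&=u\,(x_2+x_3-tx_1)+t^2x_4,
\end{aligned}$$
and finally
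$$v_4=\big(t^4+2t^3-1,\ \ 3t^4-t^3+t^2-t,\ \ t^2(u-t),\ \ 2tu\big).$$
We have $f_3(v_3)=-t(t-1)(t^2+1)$ and $f_4(v_4)=t\,f_3(v_3)$. For real $t\neq0,1$ the $v_i$ form a basis, and every step is a linear system of full rank. The condition on $v_4$ reads
$$t^5-3t^3+1=0. \tag{6.1}$$
This polynomial is irreducible modulo $2$. It has exactly three real roots, by Descartes' rule and its signs at $-2,0,1,2$. Its Galois group contains a $5$-cycle and a transposition, so it is the symmetric group on five letters. The roots are simple, so the Jacobian is nonsingular. □

For $m=s-1\ge4$ we use the following numbers of contacts. Their sum is $m^2+1$.
$$\begin{aligned}
&c(f_0)=1,\qquad c(f_1)=c(f_3)=c(f_4)=3,\qquad c(f_2)=2,\qquad c(f_j)=1\quad(j>4),\\
&c(v_1)=m-2,\qquad c(v_2)=c(v_3)=c(v_4)=m-3,\qquad c(v_i)=m-1\quad(i>4).
\end{aligned} \tag{6.2}$$
Let $\mathcal X$ be the variety of simplices together with contact vectors in these numbers, with no sign conditions. Let $\mathcal A$ be the variety of such vectors together with a hyperplane through the vector assigned to $f_0$. Both are vector bundles over smooth irreducible varieties defined over $\mathbb Q$, and they have the same dimension. Let $\pi:\mathcal X\to\mathcal A$ forget everything about the simplex except its base hyperplane.

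**LEMMA 6.2.** *(a) The field extension $\mathbb Q(\mathcal X)/\mathbb Q(\mathcal A)$ is finite and not solvable by radicals.*

*(b) There is a real point of $\mathcal X$ with the following properties. The map $\pi$ is a local isomorphism. All coordinates of the contacts in the basis of the simplex are positive, except the prescribed zeros. On the matrices with zero row $0$, the forms (2.2) have rank $m^2$ and satisfy a relation with positive coefficients.*

*Proof.* (a) Identify the base hyperplane with $\mathbb R^m$. Use the contacts of $v_i$, $i>4$, to fix $v_i$ as the $i$th unit vector. Use $m-4$ contacts of each of $v_1,\dots,v_4$ to confine it to $\mathbb R^4$. Give each side one rational contact outside the base. These $m$ contacts determine the apex from the base simplex. Take the remaining twelve contacts from Lemma 6.1.

We obtain a point of $\mathcal X$ at which $\pi$ is a local isomorphism. It lies over a rational point, and its residue field is generated by a root of (6.1). In particular the extension is finite. The Galois group of this residue extension is a subquotient of the Galois group of the function field extension, by the theorem on decomposition groups [9, Ch. VII, §2]. So the latter group is not solvable.

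(b) Consider the positions $(i,j)$ with $1\le i\ne j\le m$. Form a set $R$ from $(1,2)$, $(2,1)$ and all positions with $\max(i,j)>4$, and remove the arcs of the path $2\to5\to\dots\to m\to1$. For $m=4$ this path is $2\to1$. Row $i$ contains $c(v_i)-1$ positions of $R$, and column $j$ contains $c(f_j)$ positions outside $R$. Let $C$ consist of all but one of these outside positions in each column.

With (5.1) and a small $\varepsilon>0$, use the contacts
$$\bar h_i+\varepsilon f_j\ \ \big((i,j)\in R\big),\qquad\bar h_i-\varepsilon\sum_{j:(i,j)\in R}f_j\qquad\text{for }v_i,$$
$$\bar p_j+\varepsilon v_i\ \ \big((i,j)\in C\big),\qquad\bar p_j-\varepsilon\sum_{i:(i,j)\in C}v_i\qquad\text{for }f_j .$$
Their averages are $\bar h_i$ and $\bar p_j$, which gives the positive relation.

Suppose that all forms vanish on a matrix $E$ with zero row $0$. Then $E$ vanishes on $R\cup C$ and has zero row and column sums. The column sums force the remaining entry of each column $j\ge1$ to vanish. The row sums then force column $0$ to vanish. So the rank is $m^2$.

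These properties are open in $\mathcal X(\mathbb R)$. By (a), $\pi$ is a local isomorphism outside a proper subvariety. A small perturbation gives the required point. □

**THEOREM 6.3.** *For every $s\ge5$ there are $k$, $n$ and a nonempty open set of positive data of rank $s$ whose SFS has a tangent patch on which $\alpha(f)$, as an algebraic function of the data and of $f$, is not expressible by radicals over $\mathbb Q$.*

*Proof.* Start with the point of Lemma 6.2(b), and let $\Delta$ be its simplex. The positive relation defines a stress. Let $z$ be the vector of the $m^2+1$ contact values. Put $\zeta=-\sum_jS_{0j}E_{0j}$, and complete $\zeta$ to linear coordinates $(\xi,\zeta)$ of row $0$, that is, of the apex.

By the rank statement and (2.5), $(z,\xi)$ is a chart of the space of simplices near $\Delta$. On a small box $\mathcal U$ in this chart, all partial derivatives $\partial\zeta/\partial z_\nu$ are positive. A feasible simplex in $\mathcal U$ thus satisfies
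$$\zeta(z,\xi)\ge\zeta(0,\xi),$$
with equality only for $z=0$. Apply Lemma 5.1 to a smaller box. The added inequalities are strict near $\Delta$. Hence near $v_0$ the SFS is exactly the set $\zeta\ge\zeta(0,\xi)$, and each boundary point has exactly one feasible simplex, namely the one with $z=0$.

Since $\pi$ is a local isomorphism, these simplices are parametrized by their bases. This gives a tangent patch, and the argument persists for all nearby data. The added data do not enter the formula for $\alpha(f)$.

The simplices obtained fill an open subset of $\mathcal X(\mathbb R)$. By Lemma 6.2(a), it suffices to show that the field $L=\mathbb Q(\mathcal A)(\alpha)$ equals $\mathbb Q(\mathcal X)$. Since $L$ is algebraic over $\mathbb Q(\mathcal A)$, it is closed under the derivations of $\mathbb Q(\mathcal A)$.

Normalize $v_0$ by its first coordinate and put $\bar h_0=\sum_jS_{0j}f_j$. Differentiate the contact equations and add them with the positive coefficients $\omega_h,\omega_p$ of the stress. By (2.5),
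$$\bar h_0(dv_0)=\sum_h\omega_h\,(dh)(v_i)+\sum_p\omega_p\,f_j(dp), \tag{6.3}$$
where $h$ is a contact of $v_i$ and $p$ is a contact of $f_j$.

First vary only the base. Then (6.3) says that $\bar h_0$ is the tangent hyperplane of the patch. So the stress can be scaled to make the components of $\bar h_0$ lie in $L$. Next vary only one component of one contact $h$ of $v_i$. Then (6.3) shows that the corresponding component of $\omega_hv_i$ lies in $L$. Every base vertex has a contact, and $\omega_h\ne0$. Thus all vertices are defined over $L$, and $L=\mathbb Q(\mathcal X)$. □

## 7. Conclusion

For generic positive data, the SFS of a four-component system has a closed-form construction. Its inner boundary is generated by tetrahedra with ten contacts and by four types of folds. The folds explain why counting contacts is not enough in rank four: one of their defining conditions is a tangency condition, given by (4.3) or (4.4).

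From five components on, the boundary point which belongs to a supporting hyperplane is in general not expressible by radicals. Thm. 6.3 concerns this parametrization only, and does not exclude formulas in other parameters. The bound $O(k^4n^3)$ counts all combinations of faces. How few of them an implementation has to visit is left open.
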